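# Exact Gradient Multi-Normalization Is Steepest Descent, up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient multi-normalization (Scetbon et al., 2025) asks for the update that is best aligned with the gradient among those normalized in several norms at once. The problem is non-convex, and the alternating schemes used for it can lose all alignment with the gradient. We show that this loss is not caused by the constraints. Give each mode of a tensor a slice-wise Euclidean norm, a spectral norm, a block spectral norm, or no norm. If an exactly multi-normalized tensor exists, then for every gradient one of them attains a universal fraction of the value of the convex relaxation. The fraction does not depend on the dimensions, the block sizes or the number of norms. For tensors of fixed order, it tends to one as the blocks become wide. For the two matrix cases in common use we give stateless algorithms with explicit guarantees. Row and column normalization admits ratio $1/\sqrt2$ in nearly linear time. Row normalization with whitening, which is NP-hard to solve exactly, admits expected ratio $1/\sqrt6$ with the complexity of one whitening step. The resulting optimizers have the convergence guarantee of steepest descent in the joint norm, up to these constants.

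## 1. Introduction

Many optimizers for language models replace the gradient by the best aligned point in the unit ball of a norm (Bernstein & Newhouse, 2024). Scetbon et al. (2025) proposed to impose several normalizations together, and obtained SWAN (Ma et al., 2024) and SinkGD by alternating between two of them. Their analysis concerns the feasibility of the output. It leaves open how well a multi-normalized update can be aligned with the gradient, and how to find a well aligned one.

Alignment determines whether the update decreases the loss, and the known results are discouraging. Compositions of normalizations lose dimension-dependent factors and can even produce ascent directions (Kim et al., 2026). This could have been unavoidable, since exact normalization imposes a large system of quadratic equations. We prove that it is avoidable.

**Contributions.**

- **The cost of exact multi-normalization.**
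  1. For any number of mode-wise block norms, the problem is within a universal constant of its convex relaxation (Theorem 3.1).
  2. For a fixed number of modes, the gap vanishes as the blocks become wide. In general there is a gap, and exact optimization is NP-hard (Proposition 3.2).

- **Stateless algorithms with dimension-free guarantees.**
  1. We give exactly feasible constant-factor algorithms for the norms of SWAN and of SinkGD (Theorems 4.1 and 4.2). Neither has to solve the relaxation.
  2. We deduce a convergence rate for multi-normalized gradient descent (Corollary 4.3).

### 1.1 Related Work

**Composed Normalizations.** Aurora (Dewulf et al., 2026) is derived from the problem of finding the best orthogonal update with equal row norms. Kim et al. (2026) prove an approximation ratio $m^{-1/2}$ for row normalization composed with whitening on matrices with $m$ rows. They show that no choice of reference convex set makes this ratio dimension-free, and that two rounds of the composition can make it negative. Zhang & Lin (2026) prove a dimension-dependent lower bound for NorMuon in the spectral geometry. Our guarantees are in the joint geometry of all the norms.

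**Frames and Marginals.** Alternating projections for equal-norm tight frames go back to Tropp et al. (2005). The Paulsen problem (Kwok et al., 2018; Mixon et al., 2026) concerns the Frobenius distance from a *nearly* normalized frame to a normalized one. We need a multiplicative bound for every linear functional, and our starting point can be far from normalized. Bryan et al. (2018) determine which complex tensor formats admit whitening in all modes. For one spectral norm, our theorem reduces to the fact that contractions are averages of isometries, the matrix form of the theorem of Russo & Dye (1966).

**Techniques.** We use triangular scaling (Franks, 2018; Bürgisser et al., 2018), a dimension count of the kind used for moment polytopes (Vergne & Walter, 2017), and supports at Hamming distance two (Franz, 2002). Mixon et al. (2026) also repair marginals by adding a compensating term, using complex phases to cancel cross terms. Section 4 uses the truncation argument of Haagerup & Musat (2007), the primal-dual method of Bar-Yehuda & Even (1981), and the rounding of Altschuler et al. (2017). Whitening fixed blocks appears in Khaled et al. (2025).

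## 2. Background

### 2.1 Mode-Wise Block Norms

Let $X\in\mathbb R^{d_1\times\dots\times d_K}$, with $d_k\ge2$ and $N=\prod_kd_k$. Its $k$-th unfolding $X_{(k)}$ is a $d_k\times(N/d_k)$ matrix. Partition the indices of mode $k$ into blocks of equal size $b_k$, and define

$$\rho_k(X):=\text{block-diagonal part of }\ \frac{d_k}{N}X_{(k)}X_{(k)}^\top,\qquad g_k(X):=\|\rho_k(X)\|_{\rm op}^{1/2}.$$

Normalizing in $g_k$ whitens each block of rows of $X_{(k)}$. For $b_k=1$ this is row, column or slice normalization. For $b_k=d_k$ it is whitening of the whole unfolding. Intermediate sizes give, for example, whitening of each attention head.

Fix a nonempty set $\mathcal A$ of *active* modes, whose norms are imposed, and set $b_k=1$ for the other modes. On $m\times n$ matrices, SinkGD has $(b_1,b_2)=(1,1)$. The norms of SWAN interact nontrivially when $m>n$, and then correspond to $(b_1,b_2)=(1,n)$.

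### 2.2 The Problem and its Relaxation

Let $g:=\max_{k\in\mathcal A}g_k$, with unit ball $\mathcal B$ and dual norm $g^*$. The exactly multi-normalized tensors form the set

$$\mathcal F:=\{Y:\ \rho_k(Y)=I\text{ for all }k\in\mathcal A\}.$$

Given a gradient $G$, we compare

$$\mathrm{opt}(G):=\max_{Y\in\mathcal F}\langle G,Y\rangle\qquad\text{with}\qquad g^*(G)=\max_{Z\in\mathcal B}\langle G,Z\rangle .$$

The second problem is convex and defines steepest descent in $g$. The set $\mathcal F$ is the fixed-point set that the alternating scheme of Scetbon et al. aims for. Their problem (5) is written with the weaker constraints $g_k(Z)=1$, so its value lies between the two above and our lower bounds apply to it.

**Remark 2.1.** Some compatibility between the norms is necessary. On $3\times3$ matrices, the sign map and whitening both return matrices of Frobenius norm $3$, yet a common fixed point would be a Hadamard matrix of order $3$. Theorem 3.6 of Scetbon et al. therefore needs an additional hypothesis. We do not use that theorem.

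**Remark 2.2.** Alternation does not approximate $\mathrm{opt}$. Let $G$ be $n\times n$, with $G_{11}=1$, the rest of the first row and column equal to $\varepsilon$, and zeros elsewhere. Each half-step of SinkGD after the first sends $x=X_{11}^2/n$ to $x/(x+n-1)$. As $\varepsilon\to0$, $L$ rounds retain at most a fraction $(n-1)^{1/2-L}$ of the optimum.

## 3. The Cost of Exact Multi-Normalization

**Notations.** When $\mathcal F\neq\emptyset$, let $\kappa:=\min_{G\ne0}\mathrm{opt}(G)/g^*(G)$. Equivalently, $\kappa$ is the largest number such that

$$\kappa\,\mathcal B\subseteq\mathrm{conv}\,\mathcal F\subseteq\mathcal B .$$

Let $\theta:=\max_{k\in\mathcal A}b_kd_k/N$ be the largest height-to-width ratio of a whitened block. If $\mathcal F\ne\emptyset$, then $\theta\le1$.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that the following hold whenever $\mathcal F\neq\emptyset$.*

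1. *$\kappa\ge c$.*
2. *$\kappa\ge\theta$.*
3. *For every $K$ and $\varepsilon>0$ there is $\theta_0(K,\varepsilon)>0$ such that $\theta\le\theta_0$ implies $\kappa\ge1-\varepsilon$.*

*Moreover, $\mathcal F\ne\emptyset$ whenever $\theta$ is below an absolute constant.*

Part 2 is an averaging argument, so the difficulty lies at small $\theta$. There we place a solution of the relaxation in one sub-tensor. We repair its Gram matrices using other sub-tensors, positioned so that no cross terms arise. The repair requires tensors with *exactly* prescribed Gram matrices in all modes, which we construct throughout a dimension-free neighbourhood of the identity. An entropy inequality bounds the total error to be repaired, and this removes the dependence on $K$.

The factor in part 1 cannot be replaced by one.

**Proposition 3.2.** *For the norms of SWAN on $(n+1)\times n$ matrices, computing $\mathrm{opt}(G)^2$ for integer $G$ is NP-hard. For $n=2$, we have $\kappa\le\sqrt8/3$.*

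**Remark 3.3.** The constant $c$ produced by the proof is extremely small, and we do not claim an efficient algorithm in this generality. The next section gives both good constants and algorithms for the two standard matrix cases.

## 4. Two Multi-Normalization Procedures

Throughout this section, $G$ is $m\times n$ with $m\ge n$. For a square or wide matrix $A$, let $\mathrm{polar}(A)$ be a matrix with orthonormal rows such that $\langle A,\mathrm{polar}(A)\rangle=\|A\|_*$, the nuclear norm.

**Row Normalization with Whitening.** Here $\mathcal F=\{Y:Y^\top Y=mI,\ \|Y_{i,:}\|_2^2=n\ \forall i\}$. For $p\ge n$, fix a $p\times n$ matrix $F_p$ with orthonormal columns and equal row norms. A real harmonic frame will do, and we take $F_n=I$.

> **Algorithm 1** `ShufflePolar`$(G)$
>
> 1. Shuffle the row indices uniformly, and cut them into $\lfloor m/n\rfloor$ groups of fixed sizes in $[n,2n)$.
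> 2. For each group $J$ of size $p$, let $U$ be $F_p$ with independent random signs on its rows, and set $Y_J=\sqrt p\,U\,\mathrm{polar}(U^\top G_J)$.
> 3. Return $Y$.

When $n$ divides $m$, the algorithm simply whitens random square groups of rows.

**Theorem 4.1.** *Algorithm 1 always returns $Y\in\mathcal F$, and*

$$\mathbb E\langle G,Y\rangle\ge g^*(G)/\sqrt6 .$$

*If $n$ divides $m$, then $\sqrt6$ can be replaced by $\sqrt2$. The cost is $\lfloor m/n\rfloor$ polar decompositions of order $n$ and $O(mn^2)$ further operations.*

**Row and Column Normalization.** Call a row or a column a *line*, and call its squared norm its *energy*. Rows have capacity $n$ and columns have capacity $m$. The set $\mathcal F$ consists of the matrices with every line at capacity.

> **Algorithm 2** `FreezeFill`$(G)$
>
> 1. Increase $t$ from $0$, keeping $Z_{ij}=tG_{ij}$ on unfrozen entries. When a line reaches capacity, freeze its entries. Stop when all entries with $G_{ij}\neq0$ are frozen.
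> 2. Let $u_i$ and $v_j$ be the unused row and column capacities, and let $s=\sum_iu_i=\sum_jv_j$.
> 3. Return $Y_{ij}=\mathrm{sign}(G_{ij})\sqrt{Z_{ij}^2+u_iv_j/s}$, with $\mathrm{sign}(0)=1$ and $0/0=0$.

**Theorem 4.2.** *For row and column normalization, $\kappa=1$. Algorithm 2 returns $Y\in\mathcal F$ with $\langle G,Y\rangle\ge g^*(G)/\sqrt2$, in $O(mn+m\log m)$ operations.*

**On the Convergence of the Optimizer.** The usual analysis of approximate oracles (see Kim et al., 2026) now gives a rate with no dimensional loss.

**Corollary 4.3.** *Suppose that $g^*(\nabla f(x)-\nabla f(y))\le Lg(x-y)$ and $f(x_0)-\inf f\le\Delta$. Let $G_t$ be unbiased stochastic gradients with $\mathbb E\,g^*(G_t-\nabla f(x_t))\le\sigma$. Let $Y_t\in\mathcal F$ have expected alignment at least $\nu g^*(G_t)$, given $G_t$ and the past. With $x_{t+1}=x_t-\eta Y_t$ and $\eta=\sqrt{2\Delta/(LT)}$,*

$$\frac1T\sum_{t<T}\mathbb E\,g^*(\nabla f(x_t))\le\frac1\nu\left(\sqrt{\frac{2L\Delta}{T}}+\sigma\right).$$

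*One can take $\nu=c$ for exact maximization over $\mathcal F$, $\nu=1/\sqrt6$ for Algorithm 1, and $\nu=1/\sqrt2$ for Algorithm 2.*

**Conclusion.** For mode-wise block norms, exact multi-normalization retains a universal fraction of the descent available in the joint norm. In the two standard matrix cases, a constant fraction is attained without optimizer state and at essentially the arithmetic complexity of the existing heuristics. The best value of $c$, a fast algorithm for general tensors, and the behaviour of Algorithms 1 and 2 in training remain open.

# Appendix

## A. Proof of Theorem 3.1

Write $|X|^2:=\|X\|_F^2/N$, which is the normalized trace of every $\rho_k(X)$. For a symmetric $d\times d$ matrix, write $\|E\|_\tau^2:=\mathrm{tr}(E^2)/d$. Once a mode is fixed, $X_h$ denotes the $h$-th block of rows of its unfolding. We use two elementary facts.

**(F1)** Multiplying $X$ along mode $k$ by a block-diagonal matrix $A$ multiplies each $g_j(X)$ by at most $\|A\|_{\rm op}$. In particular, restricting $X$ to a product of index sets does not increase $g$. If $A$ is orthogonal, it conjugates $\rho_k$ and fixes the other $\rho_j$.

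**(F2)** To *mix* a mode is to apply to it a uniformly random signed permutation that maps blocks to blocks. This preserves $\mathcal F$. Mixing all modes other than $k$ independently acts on $\mathbb R^D$, where $D=N/d_k$. Conjugation by this action sends any $D\times D$ matrix $P$ to $(\mathrm{tr}P/D)I$ in expectation, because the signs remove the off-diagonal entries and the permutations equalize the diagonal.

### A.1 Proof of Part 2

Let $k$ attain $\theta$, let $D=N/d_k$, and take $W\in\mathcal F$. Each $P_h=W_h^\top W_h/D$ is a projection of rank $b_k$. By (F1), we may rotate each block $W_h$ on the left and stay in $\mathcal F$. The best rotations give

$$\mathrm{opt}(G)\ge\sum_h\|G_hW_h^\top\|_*=\sqrt D\sum_h\|G_hP_h\|_* .$$

Mix the other modes of $W$, so that $\mathbb EP_h=\theta I$. By convexity,

$$\mathrm{opt}(G)\ge\theta\sqrt D\sum_h\|G_h\|_*=\theta g_k^*(G)\ge\theta g^*(G).\qquad\square$$

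### A.2 Tensors with Prescribed Gram Matrices

The lemmas of this subsection will be applied to sub-tensors. We therefore allow mode sizes $n_k\ge1$, with $n=\prod_k n_k$, and unequal blocks of size at most $b_k$. The maps $\rho_k$ use the factor $n_k/n$.

**Lemma A.1.** *Consider at most five modes, and let $\chi\ge1$. Suppose that $(b_k-1)n_k/n\le(80\chi)^{-5}$ for all $k$. Let $\Lambda_k$ be symmetric and block-diagonal, with $\mathrm{tr}\,\Lambda_k=n_k$ and $\frac12I\preceq\Lambda_k\preceq\chi I$. Then some real tensor $X$ has $\rho_k(X)=\Lambda_k$ for all $k$.*

*Proof.* Add modes of size one until there are five. By (F1), assume $\Lambda_k=\mathrm{diag}(\lambda_k)$. Put $\vartheta=(80\chi)^{-5}$.

**A generic tensor.** Call a box $I_1\times\dots\times I_5$, with $u_k=|I_k|/n_k$, *large* if

$$\prod_ku_k>\vartheta\sum_k\min(u_k,1-u_k).$$

Let $\mathcal O$ be the group of mode-wise block-diagonal orthogonal transformations. Suppose a block of size $b$ meets $I_k$ in $r$ indices. Rotations of their span form a Grassmannian of dimension $r(b-r)\le(b_k-1)\min(r,b-r)$. Hence the rotations of the coordinate subspace of a box are parametrized by a manifold of dimension at most $\vartheta n\sum_k\min(u_k,1-u_k)$.

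For a large box, this is less than the dimension $n\prod_ku_k$ of the subspace. The union of the orthogonal complements of the rotated subspaces is then a smooth image of a manifold of dimension less than $n$, so it has measure zero. Choose $T$ outside these finitely many null sets. By compactness, there is $\delta>0$ such that, for every $O\in\mathcal O$, the tensor $O\cdot T$ has squared Frobenius mass at least $\delta$ on every large box.

**A potential.** Let $A=(A_k)$ range over block-diagonal upper triangular matrices with positive diagonal. Set

$$\Phi(A)=\log\|A\cdot T\|_F^2-\sum_k\frac1{n_k}\sum_i\lambda_{k,i}\log (A_k)_{ii}^2 .$$

Rescaling any $A_k$ leaves $\Phi$ unchanged. We show that $\Phi$ attains its minimum.

Let $x_k(s)$, for $0<s\le1$, be the logarithm of the $\lceil sn_k\rceil$-th largest squared singular value of $A_k$. Put $M=32\chi$ and $s_0=1/(2M)$. Rescale so that $x_k(s_0)=0$ for all $k$, and define

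$$P=\sum_k\int_0^1(x_k)_+,\qquad Q=\sum_k\int_0^1(x_k)_-,\qquad H=\log\|A\cdot T\|_F^2-\log\delta .$$

Take blockwise singular value decompositions of the $A_k$. They show that $H\ge\sum_kx_k(s_k)$ whenever the box formed by the top $\lceil s_kn_k\rceil$ singular values is large. We use two kinds of boxes.

- Take all $s_k=s_0$. This box is large because $s_0^5>5\vartheta/2$. Hence $H\ge0$.
- Take $s_k=s\le s_0$ for one $k$, and $s_j=1-Ms\ge\frac12$ for the others. This box is large because $u_k/16>\vartheta u_k(1+4M)\ge\vartheta(u_k+4Ms)$.

Integrate the inequality from the second kind over $s\in(0,s_0)$ and sum over $k$. This gives $5s_0H\ge P-4Q/M$. Since $H\ge0$ and $10\chi s_0\le1$,

$$H\ge2\chi P-Q/4 .$$

By Weyl's majorant theorem, the vector $(\log(A_k)_{ii}^2)_i$ is majorized by the vector of logarithms of the squared singular values. The function $\varphi(y)=\chi y_+-\frac12y_-$ is convex, and $\lambda_{k,i}y\le\varphi(y)$. So the sum subtracted in $\Phi$ is at most $\chi P-Q/2$, and

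$$\Phi(A)\ge\log\delta+\chi P+Q/4 .$$

After our rescaling, a sublevel set of $\Phi$ therefore has singular values bounded above and away from zero. The minimum is attained.

**Stationarity.** Let $X$ be $A\cdot T$ at a minimizer, rescaled so that $\|X\|_F^2=n$. Differentiating along $A_k\mapsto e^{tE}A_k$ gives

$$\mathrm{tr}\big(E(\rho_k(X)-\Lambda_k)\big)=0$$

for all block-diagonal upper triangular $E$. The matrix $\rho_k(X)-\Lambda_k$ is symmetric and block-diagonal, so it is zero. $\square$

To handle more modes we will merge the small ones. The next lemma supplies a target for a merged mode. Densities are taken with respect to uniform probability measures.

**Lemma A.2.** *Let $f_k$ be finitely many mean-zero functions on finite sets, with $|f_k|\le\frac14$, and let $V=\sum_k\mathbb Ef_k^2$. There is a density $\mu$ on the product set with marginals $1+f_k$ and $\frac12\le\mu\le10^5e^{4V}$.*

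*Proof.* In this proof, $\mathbb P$ and $\mathbb E$ refer to the product measure with density $\pi=\prod_k(1+2f_k)$. Since $\mathbb E[\pi\mid i_k]\le2e^{4V}$, the event $\mathcal E=\{\pi>2\cdot10^4e^{4V}\}$ satisfies

$$\mathbb P(\mathcal E\mid i_k)\le10^{-4}\quad\text{for all }k\text{ and }i_k .$$

We claim that every sum $S$ of one-coordinate functions satisfies

$$\mathbb E[|S|;\mathcal E]\le\tfrac14\mathbb E|S| .\tag{1}$$

We use a decomposition due to Johnson & Schechtman (1989), and include its proof. Write $S-\mathbb ES=\sum_k\xi_k(i_k)$ with each $\xi_k$ centered. Let $\sigma=\mathbb E|S-\mathbb ES|$, which we may assume positive, and let $a=6\sigma$. Symmetrization and Khintchine's inequality give $\mathbb E(\sum_k\xi_k^2)^{1/2}\le3\sigma$.

Since $e^{-u^2}\ge1-u$ for $u\geq0$, independence gives $\prod_k\mathbb Ee^{-\xi_k^2/a^2}\ge\frac12$. Hence $\sum_k\mathbb E(1-e^{-\xi_k^2/a^2})\le\log2$, and so

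$$\sum_k\mathbb E[\xi_k^2;|\xi_k|\le a]\le2a^2 .$$

Also $\mathbb P(\max_k|\xi_k|\le a)\ge\frac12$. Considering the disjoint events on which only the $k$-th term exceeds $a$, we obtain

$$\sum_k\mathbb E[|\xi_k|;|\xi_k|>a]\le2\,\mathbb E\max_k|\xi_k|\le6\sigma .$$

Center the two parts of each $\xi_k$. This writes $\xi_k=y_k+z_k$ with $(\sum_k\mathbb Ey_k^2)^{1/2}\le9\sigma$ and $\sum_k\mathbb E|z_k|\le12\sigma$. Apply Cauchy–Schwarz to $\sum_ky_k$, and the conditional bound on $\mathcal E$ to each $z_k$:

$$\mathbb E[|S|;\mathcal E]\le10^{-4}|\mathbb ES|+10^{-2}\cdot9\sigma+10^{-4}\cdot12\sigma .$$

As $\sigma\le2\mathbb E|S|$, this proves (1).

Next, there is a function $h$ with $0\le h\le4\cdot\mathbf 1_{\mathcal E^c}$ and $\mathbb E[h\mid i_k]=1$ for all $k$. Otherwise, separation would give a sum $S$ with $\mathbb ES>4\mathbb E[S_+;\mathcal E^c]\ge0$. Then $\mathbb ES_+\ge\frac12\mathbb E|S|$, and (1) gives $4\mathbb E[S_+;\mathcal E^c]\ge\mathbb E|S|$, a contradiction. Take $\mu=(1+h\pi)/2$. $\square$

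**Lemma A.3.** *There is an absolute $\vartheta_0>0$ with the following property. Consider any number of modes, and let $\vartheta\le\vartheta_0$ be an upper bound on $1/n$ and on every $(b_k-1)n_k/n$. Let $\Delta_k$ be symmetric, block-diagonal and traceless, with*

$$\|\Delta_k\|_{\rm op}\le\tfrac14,\qquad\sum_k\|\Delta_k\|_\tau^2\le\tfrac1{200}\log(1/\vartheta).$$

*Then some $X$ has $\rho_k(X)=I+\Delta_k$ for all $k$.*

*Proof.* By (F1), assume $\Delta_k=\mathrm{diag}(f_k)$. Repeatedly merge any two modes of size at most $n^{1/5}$. At the end, at most one mode has size at most $n^{1/5}$, and at most four are larger. Each merged mode has size at most $n^{2/5}$.

Give each merged mode a single block and the target $\mathrm{diag}(\mu)$ from Lemma A.2. Unmerged modes keep their blocks and targets. All the ratios in the hypothesis of Lemma A.1 are now at most $\vartheta^{1/5}$, and we can take $\chi=10^5\vartheta^{-1/50}$. The hypothesis holds if $\vartheta^{1/5}\le(8\cdot10^6)^{-5}\vartheta^{1/10}$, which is true for small $\vartheta$.

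The normalized Gram matrix of an original mode is the normalized partial trace of that of its merged mode. It therefore equals $\mathrm{diag}(1+f_k)$. $\square$

### A.3 An Entropy Bound

We return to the setting of Section 2.

**Lemma A.4.** *If $\theta\le1$ and $X\in\mathcal B$, then*

$$\sum_{k\in\mathcal A}\big\|\rho_k(X)-|X|^2I\big\|_\tau^2\le5\log(2/\theta).$$

*Proof.* By (F1), assume $\rho_k(X)-|X|^2I=\mathrm{diag}(f_k)$. For active $k$ we have $|f_k|\le1$. Let $j$ attain $\theta$, and let $\nu$ be the entrywise square of $X$ averaged over mode $j$. Each column of each block $X_h$ of that mode has squared norm at most $N/d_j$. There are $d_j/b_j$ blocks, so $\nu\le1/\theta$.

Thus $\nu'=\nu+1-|X|^2$ is a probability density bounded by $2/\theta$, with marginals $1+f_k$ for $k\ne j$. On $[-1,1]$ we have $(1+f)\log(1+f)\ge f+f^2/4$. Subadditivity of entropy now gives

$$\tfrac14\sum_{k\in\mathcal A\setminus\{j\}}\mathbb Ef_k^2\le\sum_{k\ne j}\mathbb E(1+f_k)\log(1+f_k)\le\mathbb E\,\nu'\log\nu'\le\log(2/\theta).$$

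Mode $j$ contributes the variance of a $[0,1]$-valued function, which is at most $\frac14$. $\square$

### A.4 Repairing a Sub-Tensor

We use two arrangements of sub-tensors, called *cells*. Each cell $C_\ell$ has a weight $w_\ell$. Below, $S_k$ is a set of indices of mode $k$, of relative size $\alpha_k$. Modes that are not displayed are kept whole.

**Two cells.** Let $S_1$ be a union of blocks. The cells are $C_0=S_1$ and $C_1=S_1^c$, with weights $\alpha_1$ and $1-\alpha_1$.

**Four cells.** Let $S_1,S_2,S_3$ be arbitrary. The cells are

$$C_0=S_1\times S_2\times S_3,\quad C_1=S_1\times S_2^c\times S_3^c,\quad C_2=S_1^c\times S_2\times S_3^c,\quad C_3=S_1^c\times S_2^c\times S_3 .$$

The weights are $w_0=(\alpha_1+\alpha_2+\alpha_3-1)/2$ and $w_k=\alpha_k-w_0$ for $k=1,2,3$.

If each $X^\ell$ is supported on $C_\ell$, then

$$\rho_k\Big(\sum_\ell X^\ell\Big)=\sum_\ell\rho_k(X^\ell).\tag{2}$$

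For four cells, this holds because any two cells are disjoint in two modes. For two cells, cross terms occur only in mode 1, and they lie outside the diagonal blocks.

Let $a_{\ell k}$ be the fraction of the indices of mode $k$ used by $C_\ell$. Let $R_k^\ell$ be $w_\ell/a_{\ell k}$ times the coordinate projection onto those indices. The weights are chosen so that

$$\sum_\ell R_k^\ell=I\quad\text{for every }k.\tag{3}$$

**Lemma A.5.** *For every $\omega\in(0,1)$ there is $\gamma=\gamma(\omega)\in(0,\frac12]$ with the following property. Suppose that all weights are at least $\omega$ and that $\theta\le\gamma$.*

*(a) Some $W$ supported on $C_0$ has $\rho_k(W)=R_k^0$ for all $k$.*

*(b) Let $X$ be supported on $C_0$, with $|X|^2=w_0$. Put $E_k=\rho_k(X)-R_k^0$ for active $k$, and $E_k=0$ otherwise. Suppose that*

$$\max_k\|E_k\|_{\rm op}\le\gamma,\qquad\sum_k\|E_k\|_\tau^2\le\gamma\log(1/\theta),$$

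*and that $E_1=0$ in the case of two cells. Then, for every $G$, some $Y\in\mathcal F$ satisfies $\langle G,Y\rangle\ge\langle G,X\rangle$.*

*Proof.* Regard each cell as a tensor space with the induced blocks. By (3), $a_{\ell k}\ge w_\ell\ge\omega$, so the cell has $n\ge\omega^3N$ entries. For small $\gamma$, Lemma A.3 applies to it with $\vartheta=\theta/\omega^3$. After multiplication by $\sqrt{w_\ell N/n}$, a tensor with local Gram matrices $I+\Delta_k$ has

$$\rho_k=R_k^\ell+(w_\ell/a_{\ell k})\Delta_k$$

in the ambient space. Taking $\Delta_k=0$ proves (a).

For (b), each $E_k$ is traceless and supported on the indices that $C_0$ uses in mode $k$. Assign it to another cell that uses the same indices in that mode. With four cells, choose $C_k$ for $k\le3$ and $C_1$ for $k\ge4$. With two cells, choose $C_1$ for $k\ge2$.

On each cell $C_\ell$ with $\ell\geq1$, take $\Delta_k=-(a_{\ell k}/w_\ell)E_k$ for the assigned modes and $\Delta_k=0$ for the others. The operator norm and the local $\tau$-norm of $\Delta_k$ are at most $1/\omega$ times the corresponding norms of $E_k$. For small $\gamma$, Lemma A.3 gives tensors $X^\ell$ with these targets. Choose their signs so that $\langle G,X^\ell\rangle\ge0$. By (2) and (3), $Y=X+\sum_{\ell\ge1}X^\ell$ belongs to $\mathcal F$. $\square$

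### A.5 Proof of Part 1 and of Nonemptiness

Let $\gamma=\gamma(1/12)$. By part 2, we may assume $\theta\le\gamma$. The construction below produces points of $\mathcal F$ without assuming that any exist, so it also proves the last assertion of the theorem.

If only one mode is active, blockwise polar decomposition gives $\mathcal F\ne\emptyset$ and $\kappa=1$. Otherwise fix $G$, and take $Z\in\mathcal B$ with $\langle G,Z\rangle=g^*(G)$. Write $Z^0\in\mathcal B$ for the restriction of $Z$ to $C_0$. All implied constants below are absolute.

**Case $K\ge3$.** Use four cells with $|S_k|=\lceil d_k/2\rceil$. Then $\alpha_k\in[\frac12,\frac23]$, so $w_0\ge\frac14$ and all weights are at least $\frac1{12}$. By averaging over the sets $S_k$, choose them so that $\langle G,Z^0\rangle\ge g^*(G)/8$.

Take $W$ from Lemma A.5(a), with its sign chosen so that $\langle G,W\rangle\ge0$. By (3), $W\in\mathcal B$. Put

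$$X=s(W+\varepsilon Z^0),$$

where $s=1+O(\varepsilon)$ makes $|X|^2=w_0$. For active $k$, polarization gives

$$E_k=(s^2-1)\rho_k(W)+s^2\varepsilon^2\rho_k(Z^0)+2s^2\varepsilon\left[\rho_k\Big(\frac{W+Z^0}2\Big)-\rho_k\Big(\frac{W-Z^0}2\Big)\right].$$

The four tensors lie in $\mathcal B$ and the coefficients are $O(\varepsilon)$, so $\|E_k\|_{\rm op}=O(\varepsilon)$. Since $E_k$ is traceless, each of the four Gram matrices may be replaced by its traceless part. Lemma A.4 then gives

$$\sum_k\|E_k\|_\tau^2=O(\varepsilon^2)\log(1/\theta).$$

For a small absolute $\varepsilon$, Lemma A.5(b) applies and $s\ge\frac12$. It yields $\mathrm{opt}(G)\ge\varepsilon g^*(G)/16$.

**Case $K=2$.** Both modes are active. Since $\theta<1$, one of them, say mode 1, has at least two blocks. Use two cells, with $S_1$ consisting of half the blocks, rounded up. Choose it so that $\langle G,Z^0\rangle\ge g^*(G)/2$.

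Take $W$ from Lemma A.5(a) and mix mode 2. For the blocks $h$ in $S_1$, put

$$P_h=W_h^\top W_h/d_2,\qquad V_h=Z^0_h(I-P_h),$$

$$X_h=\big(I+\varepsilon^2V_hV_h^\top/d_2\big)^{-1/2}(W_h+\varepsilon V_h),$$

and let $V$ and $X$ vanish elsewhere. Since $V_hW_h^\top=0$, we have $X_hX_h^\top=d_2I$. Thus $E_1=0$ and $|X|^2=w_0$.

Now $V_h=Z_h^0-(Z_h^0W_h^\top/d_2)W_h$, and the matrix in parentheses is a contraction. By (F1), $g(V)\le2$, and $g(X-W-\varepsilon V)\le3\varepsilon^2$ for $\varepsilon\le1$. In particular $\|E_2\|_{\rm op}=O(\varepsilon)$. By (F2), $\mathbb EP_h=(b_1/d_2)I$, where $b_1/d_2\le\theta\le\frac12$. Also $\mathbb EW=0$. Therefore

$$\mathbb E\langle G,X\rangle\ge(\varepsilon/4-3\varepsilon^2)\,g^*(G).$$

Fix a small absolute $\varepsilon$, and apply Lemma A.5(b) to an outcome that attains at least this expectation. $\square$

### A.6 Proof of Part 3

We first complete a point of the relaxation to a nearly normalized tensor without losing alignment.

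**Lemma A.6.** *Fix $K$ and $\eta,\delta\in(0,1)$. In the setting of Section A.2 with $K$ modes, suppose that $b_kn_k/n\le\vartheta$ for all active $k$, where $\vartheta$ is small enough in terms of $K,\eta,\delta$. Let $\rho_k(Z)\preceq(1-\eta)I$ for all active $k$. Then, for every $G$, some $X$ satisfies $\langle G,X\rangle\ge\langle G,Z\rangle$ and $\|\rho_k(X)-I\|_{\rm op}\le5\delta$ for all active $k$.*

*Proof.* Let $t=1-|Z|^2\ge\eta$. Put $\Sigma_k=(I-\rho_k(Z))/t$ for active modes and $\Sigma_k=I$ for the others. Let $W$ be a centered Gaussian tensor with covariance $t\bigotimes_k\Sigma_k\preceq\eta^{-K}I$. Each $\Sigma_k$ has normalized trace one, so $\mathbb E\rho_k(Z\pm W)=I$ for active $k$.

Fix an active mode $k$, and let $D_k=n/n_k\ge1/\vartheta$. Call a block $h$ *good* if, for both signs,

$$\big\|(Z_h\pm W_h)(Z_h\pm W_h)^\top/D_k-I\big\|_{\rm op}\le\delta .$$

At a unit vector $u$, the quadratic form of this matrix is

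$$\frac{\|W_h^\top u\|^2-\mathbb E\|W_h^\top u\|^2\pm2\langle Z_h^\top u,W_h^\top u\rangle}{D_k}.$$

We have $\|Z_h^\top u\|^2\le D_k$. By Bernstein's inequality and the Gaussian tail bound, the form exceeds $\delta/2$ in modulus for either sign with probability at most $4e^{-2\zeta D_k}$, where $\zeta=\zeta(K,\eta,\delta)>0$. Take a $\frac14$-net of the sphere with at most $9^{\vartheta D_k}$ points. For small $\vartheta$, a block is then bad with probability at most $e^{-\zeta D_k}$.

Let $j$ be the largest active mode. Every other active mode has at most $n_k\le D_k$ blocks. So all their blocks are good with probability tending to one as $\vartheta\to0$.

Obtain $X^\pm$ from $Z\pm W$ by replacing each bad block of mode $j$ with $\sqrt{D_j}\,\mathrm{polar}(G_h)$. Let $B^\pm$ be the change. Cauchy–Schwarz, applied block by block, gives $\mathbb E|B^\pm|^2\le C(K,\eta)e^{-\zeta D_j/2}$. For $k\ne j$,

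$$g_k(B^\pm)^2\le n_k|B^\pm|^2\le D_j|B^\pm|^2 .$$

Hence, for small $\vartheta$, there is an outcome in which, for every active $k\neq j$, all blocks of mode $k$ are good and $g_k(B^\pm)\le\delta$. For this outcome, both $X^+$ and $X^-$ satisfy the required bounds on $\rho_k$.

Their average equals $Z_h$ on the good blocks of mode $j$. On the bad blocks it equals $\sqrt{D_j}\,\mathrm{polar}(G_h)$, which is at least as well aligned with $G_h$ as $Z_h$ is. So one of $X^\pm$ has the required alignment. $\square$

*Proof of part 3.* Fix a small $\eta>0$. We first check that, for small $\theta$, either some mode has at least $2/\eta$ blocks or three modes have size at least $2/\eta$. Suppose neither holds, and let $d$ be the largest mode size.

- If $d<2/\eta$, then $\theta\ge1/N\ge(\eta/2)^K$.
- Otherwise the largest mode has block size above $\eta d/2\ge1$, so it is active. Since $N\le d^2(2/\eta)^K$, we get $\theta\ge(\eta/2)^{K+1}$.

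Both are impossible for small $\theta$. After relabelling the modes, we can therefore use two or four cells with $1-\alpha_k\in[\eta,3\eta/2]$. All weights are at least $\omega=\eta/4$, and $w_0=1-O(\eta)$.

Let $Z\in\mathcal B$ be optimal for $G$. By averaging, choose the cells so that $\langle G,Z^0\rangle\ge(1-O(\eta))g^*(G)$. The tensor $Z'=\sqrt{(1-\eta)w_0}\,Z^0$ satisfies $\rho_k(Z')\preceq(1-\eta)R_k^0$ for active $k$. Apply Lemma A.6 inside $C_0$, with the scaling used in Lemma A.5. For small $\theta$, we obtain $X$ supported on $C_0$ with

$$\langle G,X\rangle\ge(1-O(\eta))g^*(G),\qquad\|\rho_k(X)-R_k^0\|_{\rm op}\le5\delta\quad(k\in\mathcal A).$$

If there are two cells and mode 1 is active, whiten the blocks of $X$ in $S_1$. In every other case, rescale $X$ so that $|X|^2=w_0$. By (F1), this changes $X$ by $O(\delta)$ in the norm $g$. For $\delta$ small in terms of $K$ and $\eta$, Lemma A.5(b) applies and gives

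$$\kappa\ge1-O(\eta)-O(\delta).$$

Choose $\eta$, then $\delta$, then $\theta_0$. $\square$

## B. Remaining Proofs

### B.1 Proof of Proposition 3.2

Let $m=n+1$. For $Y\in\mathcal F$, the matrix $YY^\top/m$ is a projection of corank one with diagonal $n/m$. Hence $YY^\top=mI-ss^\top$ for some $s\in\{\pm1\}^m$, and every such $s$ occurs. Take $G=ae_1^\top$ with $a\in\mathbb Z^m$. Optimizing over right rotations of $Y$ gives

$$\mathrm{opt}(G)^2=\max_{Y\in\mathcal F}\|Y^\top a\|^2=m\|a\|^2-\min_s\langle s,a\rangle^2 .$$

Deciding whether this minimum is zero is the NP-complete Partition problem. For $a=(1,1,1)$ we get $\mathrm{opt}(G)=\sqrt8$. On the other hand $G\in\mathcal B$, so $g^*(G)\ge3$. $\square$

### B.2 Proof of Theorem 4.1

The rows of $Y_J$ have squared norm $n$, and $Y_J^\top Y_J=pI$. Hence $Y\in\mathcal F$.

Fix one group. It is a uniformly random set $J$ of size $p$. Put $\beta=n/p\in(\frac12,1]$. Averaging over the signs gives $\mathbb E\,UU^\top=\beta I$, so

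$$\mathbb E[\langle G_J,Y_J\rangle\mid J]=\sqrt p\,\mathbb E\big[\|UU^\top G_J\|_*\mid J\big]\ge\beta\sqrt p\,\|G_J\|_* .\tag{4}$$

Let $Z\in\mathcal B$ be optimal for $G$, with rows $z_i$. Thus $Z^\top Z\preceq mI$ and $\|z_i\|^2\le n$. Put $V=Z_J/\sqrt p$. Two distinct indices both lie in $J$ with probability at most $p^2/m^2$. Moreover, $\sum_{i\ne j}z_iz_i^\top z_jz_j^\top\preceq(Z^\top Z)^2$. Therefore

$$\mathbb E(V^\top V)^2\preceq\frac1{pm}\sum_i\|z_i\|^2z_iz_i^\top+\frac{(Z^\top Z)^2}{m^2}\preceq(1+\beta)I .$$

Similarly,

$$\mathbb E\big[((VV^\top)^2)_{ii}\mid i\in J\big]\le\frac1{p^2}\Big(\|z_i\|^4+\frac pm\,z_i^\top Z^\top Zz_i\Big)\le\beta(1+\beta).$$

For $t>0$, clip the singular values of $tV$ at one, and let $R$ be the part removed. Since $(x-1)_+\le x^2/4$,

$$R^\top R\preceq\frac{t^4}{16}(V^\top V)^2,\qquad RR^\top\preceq\frac{t^4}{16}(VV^\top)^2 .$$

Let $Z'$ be the deterministic matrix with rows $z_i'=\sqrt p\,\mathbb E[R_{i,:}\mid i\in J]$. Jensen's inequality gives

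$$Z'^\top Z'\preceq m\,\mathbb ER^\top R\preceq\frac{t^4}{16}(1+\beta)mI,\qquad\|z_i'\|^2\le\frac{t^4}{16}(1+\beta)n .$$

Thus $g(Z')\le t^2\sqrt{1+\beta}/4$. Since $tV-R$ is a contraction,

$$\sqrt p\,\mathbb E\|G_J\|_*\ge\sqrt p\,\mathbb E\langle G_J,tV-R\rangle=\frac pm\langle G,tZ-Z'\rangle\ge\frac pm\Big(t-\frac{t^2\sqrt{1+\beta}}4\Big)g^*(G).$$

Take $t=2/\sqrt{1+\beta}$ and use (4):

$$\mathbb E\langle G_J,Y_J\rangle\ge\frac pm\cdot\frac{\beta}{\sqrt{1+\beta}}\,g^*(G).$$

The factor $\beta/\sqrt{1+\beta}$ is at least $1/\sqrt6$, and it equals $1/\sqrt2$ when $p=n$. The group sizes sum to $m$, which proves the claim. $\square$

### B.3 Proof of Theorem 4.2

For any $Z\in\mathcal B$, steps 2 and 3 return $Y\in\mathcal F$ with $\langle G,Y\rangle\ge\langle G,Z\rangle$. Applying them to an optimal $Z$ proves $\kappa=1$.

Now let $Z\in\mathcal B$ be the output of step 1. Give each line the level $1/t$ if it reached capacity at time $t$, and the level $0$ if it never did. Write $p_i$ and $q_j$ for the row and column levels, and let $w_{ij}=\max(p_i,q_j)$. Then $G_{ij}=w_{ij}Z_{ij}$. Lines of positive level are at capacity, so every $Z'\in\mathcal B$ satisfies

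$$\sum_{i,j}w_{ij}Z_{ij}'^2\le n\sum_ip_i+m\sum_jq_j=\sum_{i,j}(p_i+q_j)Z_{ij}^2\le2\sum_{i,j}w_{ij}Z_{ij}^2=2\langle G,Z\rangle .$$

Cauchy–Schwarz with weights $w_{ij}$ gives $\langle G,Z'\rangle\le\sqrt2\,\langle G,Z\rangle$.

For the cost, store for each line its frozen energy and the sum of $G_{ij}^2$ over its unfrozen entries. These determine the time at which it will reach capacity. Keep the row times in a heap. Freezing a row takes one extraction and $O(n)$ updates of column times. Freezing a column takes $O(m)$ operations, including rebuilding the heap. Each line is frozen at most once. $\square$

### B.4 Proof of Corollary 4.3

We have $g(Y_t)=1$. By Jensen's inequality, $\mathbb E\,g^*(G_t)\ge\mathbb E\,g^*(\nabla f(x_t))$. Hence

$$\mathbb E\langle\nabla f(x_t),Y_t\rangle\ge\nu\,\mathbb E\,g^*(\nabla f(x_t))-\sigma .$$

Smoothness gives $f(x_{t+1})\le f(x_t)-\eta\langle\nabla f(x_t),Y_t\rangle+L\eta^2/2$. Take expectations, sum over $t$, and substitute the value of $\eta$. $\square$
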